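# Beyond Finite MDPs: Learning Stops at Bias Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite Markov decision process (MDP), policies of every optimality order, from gain to Blackwell, can be learned with vanishing probability of error. We determine what remains of this in infinite models. On countable, communicating, uniformly ergodic MDPs, a single algorithm learns bias optimal policies from one trajectory. No algorithm learns the next order, even for one queue with known transitions and one unknown reward. More precisely, order $n\ge0$ requires exactly $n+1$ nested limits, and no finite number suffices for Blackwell optimality. The reason is that the optimality orders reproduce the Borel hierarchy: the parameter sets on which order $n$ forces an action are exactly the $\mathbf\Sigma^0_{n+2}$ sets. The same mechanism gives a fully known two-queue system whose Blackwell optimal policy decides the truth of every sentence of arithmetic.

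## 1 INTRODUCTION

Take a controlled queue that empties with probability at least $1/2$ at every step. Everything about it is known, except one reward, which is a coin of mean $\theta\in(0,1)$. Every policy mixes in a few steps, and $\theta$ can be estimated at rate $t^{-1/2}$. One would expect enough data to reveal how to control this system.

Figure 1 outlines a queue for which it does not.

```
queue length:      0          1          2
                   θ  ───►  T(θ) ───►  T²(θ) ───► ...
                   │          │          │
                 zero?      zero?      zero?
                   │          │          │
decision at o ◄── any? ◄──────┴──────────┴─────── ...
```
*Figure 1: The dependencies between decisions in the queue of Section 5.1, where $T(x)=\min(2x,2-2x)$.*

At queue length $i$, the controller meets two actions that are tied in the Bellman equation exactly when $T^i(\theta)=0$. The next order of optimality breaks this tie. One order further, the decision at the empty state $o$ detects whether a tie has been broken at any length. The optimal action at $o$ therefore says whether $\theta$ is a dyadic rational, and no sequence of tests can decide that for all $\theta$.

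By Boone and Tuynman (2025), every finite truncation of this queue is learnable at every order. So which orders survive in infinite models, and how far out of reach are the others?

We answer both questions exactly. Gain and bias optimality survive, and each further order costs one more passage to the limit.

## 2 PRELIMINARIES

### 2.1 Countable MDPs and High Order Optimalities

The state space $\mathcal S$ is finite or countable, and its elements are numbered $1,2,\dots$. Each action set $\mathcal A(s)$ has at most $A<\infty$ elements. A pair $z=(s,a)$ yields a reward in $[0,1]$ of mean $r(z)$ and a next state of law $p(z)$.

The set $\Pi=\prod_s\mathcal A(s)$ of policies is compact and metrizable in the product topology. A policy $\pi$ has kernel $P_\pi$ and reward vector $r_\pi$. Vectors carry the supremum norm, and matrices the induced norm.

**Assumption 1.** The model is **regular**, meaning that:

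1. Every state can be reached from every other along transitions of positive probability.
2. There is $K\ge1$ such that every $\pi\in\Pi$ has a stochastic matrix $P^*_\pi$ with $\sup_T\big\|\sum_{t<T}(P_\pi^t-P^*_\pi)\big\|\le K$.

Condition 2 is uniform ergodicity in the Cesàro sense, and it allows periodic and multichain policies. It holds in every finite MDP. It also holds, with $K=4$, if some state $o$ has $p(o\mid z)\ge1/2$ for all $z$. Learners do not know $K$.

For an interest rate $\rho>0$, let $R^\pi_\rho=\sum_{t\ge0}(1+\rho)^{-t-1}P_\pi^t$, and let $V^\pi_\rho=R^\pi_\rho r_\pi$ be the discounted value.

**Lemma 1.** *There is a matrix $D_\pi$ with $\|D_\pi\|\le K$ such that, for $0<\rho<1/K$,*
$$R^\pi_\rho=\frac{P^*_\pi}{\rho}+\sum_{k\ge0}(-\rho)^kD_\pi^{k+1}.$$
*Hence $V^\pi_\rho=\sum_{k\ge-1}\rho^kh^\pi_k$ with $\|h_k^\pi\|\le K^{k+1}$. Each $h^\pi_k(s)$ is continuous in $\pi$.*

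Here $h_{-1}^\pi$ is the gain, $h_0^\pi$ is the bias, and $h_k^\pi$ is the bias of order $k$. Starting from $\Pi^*_{-2}=\Pi$, set
$$h^*_n(s)=\sup_{\pi\in\Pi^*_{n-1}}h_n^\pi(s),\qquad \Pi^*_n=\{\pi\in\Pi^*_{n-1}:h^\pi_n=h^*_n\},\qquad \Pi^*_\infty=\bigcap_n\Pi^*_n .$$
The elements of $\Pi_n^*$ are **$n$-optimal**. Orders $-1$, $0$ and $\infty$ are gain, bias and **Blackwell optimality**.

The **valuation** of a nonzero Laurent series $X$ in $\rho$ is the index of its first nonzero coefficient. We write $X\succ0$ if that coefficient is positive. Maxima of series refer to this total order.

The **gap series** of $\pi$ is
$$\Delta^\pi(s,a)=(1+\rho)V^\pi_\rho(s)-r(s,a)-p(s,a)V_\rho^\pi .$$
We also use the continuous functions $f_k(\pi)=\sum_s2^{-s}h_k^\pi(s)$.

**Lemma 2.** *Some policy $\pi^*$ has $\Delta:=\Delta^{\pi^*}\succeq0$ at every pair. Moreover:*

1. *$V^{\pi^*}(s)\succeq V^\pi(s)$ for all $\pi$ and $s$. Consequently $\pi^*\in\Pi^*_\infty$ and $\Pi^*_n=\operatorname{argmax}_{\Pi^*_{n-1}}f_n$.*
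2. *$\pi\in\Pi_\infty^*$ if and only if $\Delta(s,\pi(s))=0$ for all $s$.*
3. *If $P^*_\pi(o,o)>0$ and $\Delta(o,\pi(o))$ is nonzero with valuation at most $n+1$, then $\pi\notin\Pi_n^*$.*

Both lemmas are classical in substance (Veinott, 1969; Dekker and Hordijk, 1988). Appendix A proves them under Assumption 1.

### 2.2 Consistency and Nested Limits

An identification algorithm chooses actions along one trajectory and recommends a policy $\pi_t$ at each time $t$. It may randomize, and its computing power is unlimited. For a finite set $F\subseteq\mathcal S$, let $e_t(M,F)$ be the probability that $\pi_t$ agrees on $F$ with no element of $\Pi_n^*(M)$.

**Definition 1.** An algorithm is **consistent** for order $n$ on a class of models if $e_t(M,F)\to0$ for every $M$ in the class and every finite $F$.

For finite MDPs, this is the notion used by Boone and Tuynman (2025). By compactness and Lemma 1, it is equivalent to $h_k^{\pi_t}(s)\to h_k^*(s)$ in probability for all $s$ and $k\le n$.

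Many methods have a weaker guarantee. Their hyperparameters, such as a discount factor or a truncation level, are sent to a limit only after $t\to\infty$. We count these limits.

**Definition 2.** A **scheme of depth $d\ge1$** is a family of algorithms indexed by positive integers $j_1,\dots,j_{d-1}$. Its **asymptotic error** is
$$\limsup_{j_{d-1}\to\infty}\cdots\limsup_{j_1\to\infty}\ \limsup_{t\to\infty}\ e_t(M,F).$$
The scheme is consistent if this is zero for every $M$ in the class and every finite $F$.

A scheme of depth one is an algorithm. Our lower bounds use **one-parameter families** $(M_\theta)_{\theta\in(0,1)}$. These are regular models that coincide except at one pair at most, whose reward is Bernoulli of mean $\theta$.

We use the Borel classes of $(0,1)$. The class $\mathbf\Sigma^0_1$ consists of the open sets, $\mathbf\Pi^0_k$ of the complements of $\mathbf\Sigma^0_k$ sets, and $\mathbf\Sigma^0_{k+1}$ of the countable unions of $\mathbf\Pi^0_k$ sets. We need two standard facts (Kechris, 1995, §22 and §24).

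- **(B1)** $\mathbf\Sigma^0_k\cup\mathbf\Pi^0_k\subseteq\mathbf\Sigma^0_{k+1}$, and $\mathbf\Sigma^0_k\not\subseteq\mathbf\Pi^0_k$.
- **(B2)** If $\varphi$ is of Baire class $k$, that is, a $k$-fold iterated pointwise limit of continuous functions, then $\{\varphi>0\}\in\mathbf\Sigma^0_{k+1}$.

### 2.3 Related Works

The closest work is that of Boone and Tuynman (2025). For finite communicating MDPs, they give a consistent algorithm at every order. They also show that such an algorithm can stop with a certificate exactly when the Bellman optimal policy is unique, whatever the order. Later work on near bias optimal learning (Yu and Heidt, 2026) and on Blackwell thresholds (Allamigeon et al., 2026, following Grand-Clément and Petrik, 2023) also concerns finite models.

For known countable models, Dekker and Hordijk (1988) prove that optimal policies exist at all orders. Under ergodicity conditions, limits of discount optimal policies are bias optimal (Cavazos-Cadena and Lasserre, 1988), and our algorithm for order $0$ rests on this idea. Hordijk and Spieksma (1989) show that such limits need not be Blackwell optimal. Their example rules out one procedure, whereas our lower bounds apply to all procedures.

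The link between consistent tests and Borel classes is due to Dembo and Peres (1994), following Cover (1973) on testing whether a mean is rational. Counting nested limits is the idea behind the solvability complexity index (Hansen, 2011). Bolte et al. (2024) show that two nested smooth optimizations already produce very general semicontinuous value functions.

Our construction borrows two more ideas. Papadimitriou and Tsitsiklis (1987) simulate circuits by MDPs, and Zhang et al. (2018) write rectifier networks as differences of convex ones. To our knowledge, the use of tie-breaking as a negation, and the resulting classification of the orders, are new.

### 2.4 Contributions

In Section 3, we give a consistent scheme of depth $n+1$ for order $n$ and state our main theorem, that this depth is optimal. Section 4 proves it by characterizing the sets of parameters on which an action is forced. Section 5 shows that the obstruction occurs in familiar kinds of models: systems with one or two queues, and finite-state MDPs with a convex action set.

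## 3 CONSISTENT SCHEMES AND THE DEPTH OF AN ORDER

### 3.1 Existence of Consistent Schemes

By Lemma 2, it is enough to maximize $f_{-1},f_0,\dots,f_n$ lexicographically. These are the Taylor coefficients of
$$J(\pi,\rho)=\rho\sum_s2^{-s}V^\pi_\rho(s)=\sum_{k\ge-1}f_k(\pi)\rho^{k+1}.$$
We estimate $J$ at the smallest interest rate that the data can support.

Let $N_t(z)$ be the number of plays of $z$ before time $t$, let $\hat p_t,\hat r_t$ be the empirical estimates, and let $\eta_t(z)=\sqrt{3\log t/N_t(z)}$. For $z=(s,a)$ with $N_t(z)\ge1$ and $s,s'\le t$, set
$$p^-(s'\mid z)=(\hat p_t(s'\mid z)-\eta_t(z))_+,\quad r^-(z)=(\hat r_t(z)-\eta_t(z))_+,\quad c^-(z)=(1-\hat r_t(z)-\eta_t(z))_+ .$$
All other entries are zero. Define a lower estimate of the value and its width:
$$L^\pi_{t,\rho}=\sum_{i\ge0}\frac{(P^-_\pi)^i\,r^-_\pi}{(1+\rho)^{i+1}},\qquad W^\pi_{t,\rho}=\sum_{i\ge0}\frac{\mathbf 1-(P^-_\pi)^i(r^-_\pi+c^-_\pi)}{(1+\rho)^{i+1}}.$$

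**Algorithm 1: Nested Estimation of Series Terms, $\mathtt{NEST}(j_1,\dots,j_n)$.** At each time $t$:

1. Let $m=m_t$ be the largest integer in $[1,t]$ such that $W^\pi_{t,1/m}(s)\le2^{-m}$ for all $\pi$ and all $s\le m$. Take $m=1$ if there is none.
2. Set $J_t(\pi,\rho)=\rho\sum_{s\le m}2^{-s}L^\pi_{t,\rho}(s)$ and
$$\hat f_{k,t}(\pi)=\frac{m^{k+1}}{(k+1)!}\sum_{i=0}^{k+1}(-1)^{k+1-i}\binom{k+1}{i}J_t\Big(\pi,\frac{i+1}m\Big).$$
3. Recommend a maximizer $\pi_t$ of
$$m\,J_t(\pi,1/m)+\sum_{k=1}^n\frac{\hat f_{k,t}(\pi)}{j_1\cdots j_k}.$$
4. Play a uniformly random action.

These quantities depend on $\pi$ only through the first $t$ states, so each step is a finite computation. Ties are broken by a fixed rule.

**Theorem 1.** *For every $n\ge0$, $\mathtt{NEST}$ is a consistent scheme of depth $n+1$ for order $n$ on all regular models. For $n=0$, it is a parameter-free algorithm that is consistent for bias optimality.*

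The proof uses two lemmas. The first is statistical and is proved in Appendix B.

**Lemma 3.** *Almost surely, $m_t\to\infty$ and, for all large $t$,*
$$|J_t(\pi,\rho)-J(\pi,\rho)|\le(1+\rho)2^{-m_t}\qquad\text{for all }\pi\text{ and all }\rho\ge1/m_t .\tag{1}$$
*Consequently, uniformly in $\pi$, we have $\hat f_{k,t}(\pi)\to f_k(\pi)$ and $m_tJ_t(\pi,1/m_t)=m_tf_{-1}(\pi)+f_0(\pi)+o(1)$.*

**Lemma 4.** *Let $\varphi,\psi$ be continuous on a compact metric space, and let $a_i\to\infty$. If $x_i$ maximizes $a_i\varphi+\psi$ up to $o(1)$, then every limit point of $(x_i)$ maximizes $\psi$ over $\operatorname{argmax}\varphi$.*

*Proof.* Let $x^*$ maximize $\psi$ over $\operatorname{argmax}\varphi$. Then
$$0\le a_i(\varphi(x^*)-\varphi(x_i))\le\psi(x_i)-\psi(x^*)+o(1).$$
As $\psi$ is bounded, $\varphi(x_i)\to\varphi(x^*)$. The same inequalities give $\liminf\psi(x_i)\ge\psi(x^*)$. ∎

*Proof of Theorem 1.* Fix $F$, and let $G$ be the open set of policies that agree on $F$ with some $n$-optimal policy. Define $\psi_n=f_n$ and $\psi_k=f_k+\psi_{k+1}/j_{k+1}$ for $0\le k<n$. Put $C_k=\operatorname{argmax}_{\Pi^*_{k-1}}\psi_k$. This set depends only on $j_{k+1},\dots,j_n$, and $C_n=\Pi_n^*\subseteq G$.

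The elements of $C_k$ maximize $j_{k+1}f_k+\psi_{k+1}$ over $\Pi^*_{k-1}$. So if $C_{k+1}\subseteq G$, Lemma 4 gives $C_k\subseteq G$ for all large $j_{k+1}$.

By Lemma 3, $\pi_t$ maximizes $m_tf_{-1}+\psi_0$ up to $o(1)$. So if $C_0\subseteq G$, Lemma 4 gives $\pi_t\in G$ for all large $t$, almost surely. Hence the asymptotic error is zero. ∎

On some models, the parameter-free algorithm does more.

**Proposition 1.** *Suppose that one policy maximizes $V_\rho^\pi(s)$ for all $s$ and all $\rho$ in some interval $(0,\rho_0]$. Then $\mathtt{NEST}$ with $n=0$ is consistent for Blackwell optimality on that model.*

The proof is in Appendix B. Every finite MDP has such a threshold (Blackwell, 1962), so this recovers the existence of consistent algorithms in the finite case.

### 3.2 The Price of Each Further Order

It is tempting to let $j_1,\dots,j_n$ grow slowly with $t$, so as to turn the scheme into an algorithm. Our main theorem says that not even one of the limits can be removed, by this or any other method.

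> **Theorem 2 (Depth of the optimality orders).** *Let $n\ge0$. The least depth of a scheme that is consistent for order $n$ on regular models is exactly $n+1$.*
>
> *Moreover, for $n\ge1$ there is a one-parameter family with a two-action state $o$ such that every scheme of depth at most $n$ has asymptotic error at least $1/2$ on $F=\{o\}$ for some $\theta$.*

**Corollary 1.** *A consistent algorithm for order $n$ on regular models exists if and only if $n\le0$. No scheme of finite depth is consistent for Blackwell optimality.*

The next section proves the lower bound.

## 4 TIE-BREAKING AND THE BOREL HIERARCHY

We build MDPs whose values evaluate logical formulas about $\theta$. Random transitions compute countable unions. Tie-breaking computes complements, and each complement uses up one order.

### 4.1 Networks and Their Signals

A **network** is a countable set of nodes, each of one of three types:

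- a **source**, with a mean $q\in[0,1]$;
- a **mixer** $v:=\sum_iw_iu_i$, with finitely many children $u_i$ and nonzero weights such that $\sum_i|w_i|\le1$;
- a **rectifier** $v:=[u]_+$, with one child $u$.

One node is the **output**, and we keep only the output and its descendants. At most one source has the unknown mean $\theta$. A mixer with a single child of weight $1$ is called a **delay**.

The MDP of a network has a state $o$ and two states $v^+,v^-$ per node. Rewards are zero, except that the state $v^+$ of a source pays a Bernoulli reward of mean $q$. The transitions are as follows, and all remaining probability goes to $o$.

- For a mixer, $v^\pm$ moves with probability $|w_i|/2$ to $u_i^\pm$ if $w_i>0$, and to $u_i^\mp$ if $w_i<0$.
- For a rectifier, $v^-$ moves to $u^-$ with probability $1/2$. The state $v^+$ has two actions, $+$ and $-$, and action $\pm$ moves to $u^\pm$ with probability $1/2$.
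- The state $o$ has the same two actions, with $u$ the output.

We call $u$ the **input** of these two-action states. Every state is reachable from $o$, and every pair moves to $o$ with probability at least $1/2$. So the model is regular with $K=4$, and every policy has constant gain and $P_\pi^*(o,o)\ge1/2$.

With $\pi^*$ as in Lemma 2, the **signal** of a node is the power series $X_v=V^{\pi^*}(v^+)-V^{\pi^*}(v^-)$. Put $\lambda=1/(2(1+\rho))$.

**Lemma 5.** *The signals of sources, mixers and rectifiers are, respectively,*
$$X_v=2\lambda q,\qquad X_v=\lambda\sum_iw_iX_{u_i},\qquad X_v=\lambda\max(X_u,0).\tag{2}$$
*At a two-action state $s$ with input $u$,*
$$\Delta(s,-)=\tfrac12\max(X_u,0),\qquad\Delta(s,+)=\tfrac12\max(-X_u,0).\tag{3}$$

*Proof.* For sources and mixers, subtract the equations $(1+\rho)V=r+PV$ at $v^+$ and $v^-$. The terms in $V(o)$ cancel.

At a two-action state, $\Delta(s,-)-\Delta(s,+)=X_u/2$. Both gaps are $\succeq0$, and the gap of the action played by $\pi^*$ is zero. This gives (3).

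For a rectifier, action $-$ at $v^+$ is a copy of the action at $v^-$. Hence $\Delta(v^+,-)=(1+\rho)X_v$, and (3) gives the last formula in (2). ∎

### 4.2 Intervals, Unions and Complements

A node $v$ **reads** a set $E\subseteq(0,1)$ **at level $k$** if the following holds: for $\theta\in E$, $X_v\succ0$ with valuation at most $k$, and for $\theta\notin E$, $X_v=0$. The constructions below are analyzed through (2), so they behave in the same way inside any network.

**Clocks.** Let $c_0$ be a source of mean $1$. Given $c_k$, let $b_k$ be a delay of $c_k$, let $d_k$ be a delay of $b_k$, and let $c_{k+1}:=\frac13b_k-\frac23d_k$. Then
$$X_{c_{k+1}}=\frac\lambda3(1-2\lambda)X_{b_k}=\frac{\lambda}{3}\cdot\frac{\rho}{1+\rho}X_{b_k}.\tag{4}$$
So $X_{c_k}\succ0$, with valuation exactly $k$.

**Intervals.** The node $g_q:=[\frac12\theta-\frac12q]_+$, built on sources of means $\theta$ and $q$, has signal $\lambda^3(\theta-q)_+$. For $0\le a<b\le1$, the mixer $\frac14g_a+\frac14g_b-\frac12g_{(a+b)/2}$ therefore has signal
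$$\tfrac14\lambda^4\,\big(\min(\theta-a,\ b-\theta)\big)_+ .$$
It reads $(a,b)$ at level $0$. A source of mean $0$ reads the empty set.

**Unions.** Given nodes $u_0,u_1,\dots$, form the chain $\sigma_i:=\frac12u_i+\frac12\sigma_{i+1}$. On the complex disc $|\rho|\le1/8$, all signals are analytic and uniformly bounded by Lemma 1, and $|\lambda|<1$. Unrolling (2) gives
$$X_{\sigma_0}=\sum_{i\ge0}(\lambda/2)^{i+1}X_{u_i}\tag{5}$$
uniformly on the disc, hence coefficient by coefficient.

Suppose that all $X_{u_i}\succeq0$ and that they are not all zero. At the least of their valuations, every term of (5) has a nonnegative coefficient and some term has a positive one. So $X_{\sigma_0}\succ0$, with that valuation. Thus, if each $u_i$ reads $E_i$ at level $k$, then $\sigma_0$ reads $\bigcup_iE_i$ at level $k$.

**Complements.** Let $u$ read $E$ at level $k$, and define
$$\neg u:=\big[\tfrac12c_{k+1}-\tfrac12u\big]_+ .$$
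If $\theta\in E$, then $X_u$ has a smaller valuation than the clock. The input of the rectifier is then $\prec0$, so $X_{\neg u}=0$. If $\theta\notin E$, then $X_{\neg u}=\frac12\lambda^2X_{c_{k+1}}$. So $\neg u$ reads the complement of $E$ at level $k+1$.

The size of the leading coefficient of $X_u$ plays no role here. An arbitrarily remote term of (5) switches the rectifier off completely.

Open sets are countable unions of intervals, so induction on $k$ gives the following.

**Lemma 6.** *For every $k\ge0$, every $\mathbf\Sigma^0_{k+1}$ set is read at level $k$ by a node of some network.*

### 4.3 Where an Action Can Be Forced

Consider a one-parameter family and a state $o$ with two actions, $+$ and $-$. Its **forcing sets at order $n$** are
$$E_\pm=\{\theta:\ \pi(o)=\pm\text{ for every }\pi\in\Pi_n^*(M_\theta)\}.$$

**Theorem 3.** *Let $n\ge-1$. Two subsets of $(0,1)$ are the forcing sets at order $n$ of some one-parameter family if and only if they are disjoint and belong to $\mathbf\Sigma^0_{n+2}$.*

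*Proof.* **Sufficiency.** By Lemma 6, take nodes $u_\pm$ that read the given sets $E_\pm$ at level $n+1$. Use $\frac12u_+-\frac12u_-$ as the output.

If $\theta\in E_+$, then by (3), $\Delta(o,-)$ is nonzero with valuation at most $n+1$. By Lemma 2(3), every $n$-optimal policy plays $+$ at $o$. The case $\theta\in E_-$ is symmetric. For any other $\theta$, both gaps at $o$ vanish, so by Lemma 2(2) each action is played by some Blackwell optimal policy.

**Necessity.** The forcing sets are disjoint because $\Pi^*_n\neq\emptyset$. The biases are linear in the rewards, so
$$f_k(\pi,\theta)=\alpha_k(\pi)+\theta\beta_k(\pi)\tag{6}$$
with $\alpha_k,\beta_k$ continuous. Let $v_k(\theta)$ be the value of $f_k(\cdot,\theta)$ on $\Pi^*_k(M_\theta)$. Then $v_{-1}$ is continuous, and for $k\ge0$,
$$v_k(\theta)=\lim_{j\to\infty}\ \max_{\pi\in\Pi}\Big[f_k(\pi,\theta)-j\sum_{i<k}|f_i(\pi,\theta)-v_i(\theta)|\Big].$$
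Indeed, the maximum lies between $v_k(\theta)$ and the value of $f_k$ at a maximizer, and the maximizers accumulate in $\Pi^*_k$ by Lemma 4.

For fixed $j$, this maximum is a continuous function of $(\theta,v_{-1},\dots,v_{k-1})$. By induction, $v_k$ is of Baire class $k+1$. Finally,
$$E_\pm=\Big\{\theta:\ \min_{\pi:\ \pi(o)=\mp}\ \sum_{i\le n}|f_i(\pi,\theta)-v_i(\theta)|>0\Big\}.$$
This minimum is of Baire class $n+1$, so (B2) concludes. ∎

### 4.4 Each Limit Climbs One Borel Class

**Lemma 7.** *Let $B\subseteq(0,1)$. Suppose that a scheme of depth $d$, run on a one-parameter family, guesses whether $\theta\in B$ with asymptotic error below $1/2$ for every $\theta$. Then $B\in\mathbf\Sigma^0_{d+1}\cap\mathbf\Pi^0_{d+1}$.*

*Proof.* Fix all $d$ indices, including $t$, and let $\varphi(\theta)$ be the probability of guessing "$\theta\in B$". Coupling the Bernoulli rewards gives $|\varphi(\theta)-\varphi(\theta')|\le t|\theta-\theta'|$, so $\varphi$ is continuous.

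For any $d$-fold indexed family of continuous functions, with $i_1$ the outermost index, define
$$U=\{\theta:\text{for all large }i_1,\ \dots,\ \text{for all large }i_d,\ \ \varphi_{i_1\dots i_d}(\theta)>1/2\}.$$
Define $U'$ likewise with $<1/2$. We claim that some $\mathbf\Sigma^0_{d+1}$ set contains $U$ and is disjoint from $U'$.

For $d=0$, the set $U$ is itself open. For $d\ge1$, let $U_i,U_i'$ be the sets obtained by fixing $i_1=i$. Apply the induction hypothesis to $1-\varphi$ and take the complement. This gives a $\mathbf\Pi^0_d$ set $C_i$ that contains $U_i$ and is disjoint from $U_i'$. The set $\bigcup_N\bigcap_{i\ge N}C_i$ proves the claim.

The hypothesis gives $B\subseteq U$ and $B^c\subseteq U'$, so the set in the claim is $B$. By symmetry, $B^c\in\mathbf\Sigma^0_{d+1}$ as well. ∎

*Proof of Theorem 2.* Theorem 1 gives the upper bound. For $n\ge1$, use (B1) to choose $B\in\mathbf\Sigma^0_{n+1}\setminus\mathbf\Pi^0_{n+1}$. Both $B$ and $B^c$ belong to $\mathbf\Sigma^0_{n+2}$. By Theorem 3, they are the forcing sets at order $n$ of some family.

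In this family, the action recommended at $o$ is a guess of whether $\theta\in B$, and it is wrong with probability $e_t(M_\theta,\{o\})$. If a scheme of depth $d\le n$ had asymptotic error below $1/2$ for all $\theta$, Lemma 7 would give $B\in\mathbf\Pi^0_{n+1}$, a contradiction. ∎

The proof applies unchanged to learners that draw their $t$ samples from a generative model.

## 5 QUEUES AND CONTINUOUS ACTIONS

A general network is specified by infinitely many numbers. We now show that finitely many are enough to make learning, and even planning, impossible.

A **$d$-queue system** has its states in $Q\times\mathbb N^d$, for a finite set $Q$ of phases. Its actions, rewards and moves depend only on the phase and on which queues are empty. A move either clears the system to a fixed empty state $o$, or sets a new phase and changes each queue length by at most one.

### 5.1 One Queue Cannot Be Learned

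**Theorem 4.** *There is a one-parameter family of one-queue systems in which every $1$-optimal policy plays $+$ at $o$ if $\theta$ is a dyadic rational, and $-$ otherwise. No algorithm is consistent on this family for any order $n\ge1$.*

*Proof.* Let $x_0$ and $y_0$ be sources of means $\theta$ and $1$. Writing $u''$ for $u$ delayed twice, define
$$x_{i+1}:=\tfrac15x_i''-\tfrac45\big[\tfrac12x_i-\tfrac14y_i\big]_+,\qquad y_{i+1}:=\tfrac1{10}y_i''.$$
Since $T(x)=2x-4(x-\frac12)_+$, induction with (2) gives
$$X_{y_i}=2\lambda(\lambda^3/10)^i,\qquad X_{x_i}=T^i(\theta)\,X_{y_i}.$$
So $x_i$ reads $\{T^i(\theta)\ne0\}$ at level $0$. The node $\neg x_i$, built with its own copy of the clock $c_1$, reads $\{T^i(\theta)=0\}$ at level $1$.

Now $T^i(\theta)$ is the distance from $2^i\theta$ to $2\mathbb Z$. Hence the union chain $(\sigma_i)$ of the nodes $\neg x_i$ reads the dyadic rationals at level $1$.

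Take $\frac12\sigma_0-\frac12c_2$ as the output. Its signal is $\succ0$ for dyadic $\theta$ and $\prec0$ otherwise, with valuation at most $2$ in both cases. By (3) and Lemma 2(3), the action at $o$ is forced as stated.

The same finite list of nodes is repeated at each index $i$, up to changes at $i=0$, and links join only equal or adjacent indices. So the model is a one-queue system with queue length $i$.

Finally, the dyadic rationals are countable and dense. By Baire's theorem they are not a $\mathbf\Pi^0_2$ set, and Lemma 7 with $d=1$ concludes. ∎

### 5.2 Two Queues Decide Arithmetic

**Theorem 5.** *There is a regular two-queue system, with rational transition probabilities and deterministic rewards in $\{0,1\}$, that has a unique Blackwell optimal policy $\pi^*$ and the following property. From any sentence $\phi$ of first-order arithmetic, one can compute a state $s_\phi$ such that $\phi$ is true if and only if $\pi^*(s_\phi)=-$.*

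By Tarski's undefinability theorem, $\pi^*$ is not arithmetically definable. So although the model is fully known, $\pi^*$ is neither computable nor a finitely iterated limit of computable policies.

*Proof.* Every sentence can be effectively written as a prefix of symbols $\exists x$ and $\neg$, followed by a quantifier-free formula. Let $k(\phi)$ be the number of negations in the prefix. Define nodes $\langle\phi\rangle$ as follows.

- If the prefix is empty, $\langle\phi\rangle$ is a source of mean $1$ if $\phi$ is true, and of mean $0$ otherwise.
- $\langle\exists x\,\psi\rangle$ is the union chain of $\langle\psi(0)\rangle,\langle\psi(1)\rangle,\dots$
- $\langle\neg\psi\rangle:=[\frac12c_{k(\psi)+1}-\frac12\langle\psi\rangle]_+$.

By Section 4.2 and induction on the prefix, $X_{\langle\phi\rangle}\succ0$ with valuation at most $k(\phi)$ if $\phi$ is true, and $X_{\langle\phi\rangle}=0$ otherwise. Let the output be the union chain of all the nodes $\langle\phi\rangle$, so that its signal is $\succ0$.

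The input of the state $s_\phi:=\langle\neg\phi\rangle^+$ has a signal $\prec0$ if $\phi$ is true, and $\succ0$ if $\phi$ is false. These states and $o$ are the only ones with two actions. By (3) and Lemma 2(2), the Blackwell optimal policy is unique and has the stated property.

It remains to fit the network into two queues. Group $c_{k+1},d_k,b_k$ into one block, whose only child is $c_k$, and let every other node be a block by itself. There are finitely many kinds of blocks, each with at most two children. Number the blocks so that their kinds and children are computable.

For each of the two child positions, a register program turns the number $x$ of a block into the number $x'$ of that child. We let it halt at an instruction that indicates the kind of $x'$. By Minsky (1967, §14.1), it is simulated by a finite two-counter program that uses increments, decrements and zero tests, and turns $(2^x,0)$ into $(2^{x'},0)$.

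Place block $x$ at queue lengths $(2^x,0)$, with its kind recorded in the phase. Replace each link between blocks by the run of the program, making every configuration a delay node. The resulting MDP is a two-queue system.

The delays multiply signals, including the terms of (5), by powers of $\lambda$. This changes neither signs nor valuations. The only exact cancellation that we used is (4), and it takes place inside a block. So the analysis above is unchanged. ∎

### 5.3 Finitely Many States and Convex Actions

The lower bound does not need infinitely many states.

**Theorem 6.** *For every $n\ge1$, there are $\epsilon>0$ and a family of MDPs with $O(n)$ states, known transitions and one unknown Bernoulli reward, with the following properties.*

1. *Only one state offers a choice. Its actions form a compact convex subset of $\mathbb R^{2n+5}$, and its transitions are affine in the action.*
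2. *Count as an error any recommendation at distance at least $\epsilon$ from all $n$-optimal actions. Then every scheme of depth at most $n$ has asymptotic error at least $1/2$ for some $\theta$.*

*Proof.* Take the set $B$ and the family $(M_\theta)$ from the proof of Theorem 2. Put $N=2n+5$. Using (6), and reading $\pi(o)$ as $\pm1$, define
$$\Phi(\pi)=\epsilon\,\big(\pi(o),\ (\alpha_k(\pi),\beta_k(\pi))_{k=-1}^n\big)\in\mathbb R^N,$$
with $\epsilon$ small enough that $\Phi(\Pi)\subseteq[-\frac12,\frac12]^N$. The new action set is the convex hull of the compact set $\Phi(\Pi)$.

Attach a node $u_j$ to each coordinate $j$. The first coordinate gets a source of mean $0$. Coordinate $\alpha_k$ gets the clock $c_{k+1}$. Coordinate $\beta_k$ gets the same clock built on the source $\theta$, whose signal is $\theta X_{c_{k+1}}$. This uses $O(n)$ nodes and no rectifier, so the signals do not depend on the policy.

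At the new state $o$, action $x$ pays nothing, moves to $u_j^\pm$ with probability $(1\pm x_j)/(4N)$, and otherwise stays at $o$.

For $s\ne o$, we have $V^x(s)=Y_s+\mathbb E_s[(1+\rho)^{-\tau}]\,V^x(o)$, where $\tau$ is the hitting time of $o$. Neither the series $Y_s$ nor the law of $\tau$ depends on $x$. The evaluation equation at $o$ is
$$(\tfrac12+\rho)V^x(o)=\frac1{4N}\sum_j\big(V^x(u_j^+)+V^x(u_j^-)+x_jX_{u_j}\big).$$
Solving it gives
$$V^x(o)=Y+Z\sum_{k=-1}^n\ell_k(x)X_{c_{k+1}},\qquad \ell_k(x)=x_{\alpha_k}+\theta x_{\beta_k},$$
where $Y$ and $Z$ do not depend on $x$, and $Z\succ0$ has valuation $-1$.

Thus, at every state, $h_k^x$ is a positive multiple of $\ell_k(x)$ plus an affine function of $\ell_{-1}(x),\dots,\ell_{k-1}(x)$. So the $n$-optimal actions are the lexicographic maximizers of $(\ell_{-1},\dots,\ell_n)$.

The $\ell_k$ are linear and $\ell_k\circ\Phi=\epsilon f_k$, so these maximizers form the convex hull of $\Phi(\Pi_n^*(M_\theta))$. Their first coordinate is $\epsilon$ if $\theta\in B$, and $-\epsilon$ otherwise. Apply Lemma 7 to the sign of the first coordinate of the recommendation. ∎

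## 6 CONCLUSION

In finite MDPs, all optimality orders are equally learnable. In infinite MDPs, the hierarchy is strict above bias optimality, with one limit per order. Bias optimality is therefore the strongest order that a general-purpose learner can aim for.

Our lower bounds are worst-case, and they rely on exact ties in the Bellman equation, which are the only situations where the higher orders matter. The upper bound comes with no rate and no claim of efficiency. Proposition 1 gives one condition under which all orders become learnable again, and it would be useful to find weaker ones that can be checked on concrete queueing models.

## References

- Allamigeon, X., Gaubert, S., Grand-Clément, J., and Katz, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.
- Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.*, 33.
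- Bolte, J., Lê, T., Pauwels, E., and Vaiter, S. (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.
- Boone, V. and Tuynman, A. (2025). Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.
- Cavazos-Cadena, R. and Lasserre, J. B. (1988). Strong 1-optimal stationary policies in denumerable Markov decision processes. *Systems & Control Letters*, 11.
- Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.*, 1.
- Dekker, R. and Hordijk, A. (1988). Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards. *Math. Oper. Res.*, 13.
- Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.*, 22.
- Grand-Clément, J. and Petrik, M. (2023). Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036.
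- Hansen, A. C. (2011). On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *J. Amer. Math. Soc.*, 24.
- Hordijk, A. and Spieksma, F. (1989). Are limits of $\alpha$-discounted optimal policies Blackwell optimal? A counterexample. *Systems & Control Letters*, 13.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Math. Oper. Res.*, 12.
- Veinott, A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.*, 40.
- Yu, H. and Heidt, I. (2026). Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326.
- Zhang, L., Naitzat, G., and Lim, L.-H. (2018). Tropical geometry of deep neural networks. *ICML*.

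## A LAURENT SERIES AND PROOFS OF SECTION 2

### A.1 Proof of Lemma 1

We drop $\pi$ from the notation. The Cesàro means of $P^t$ converge in norm to $P^*$, so $PP^*=P^*P=(P^*)^2=P^*$. Let
$$H_\rho=R_\rho(I-P^*)=R_\rho-\frac{P^*}\rho=\sum_{t\ge0}(1+\rho)^{-t-1}(P^t-P^*).$$
Summation by parts gives $\|H_\rho\|\le K$. Since $R_\rho=((1+\rho)I-P)^{-1}$, we have
$$H_\rho-H_{\rho'}=(\rho'-\rho)H_\rho H_{\rho'}.$$
Hence $H_\rho$ converges in norm as $\rho\to0$, to a matrix $D$ with $\|D\|\le K$. Letting $\rho'\to0$ gives $H_\rho(I+\rho D)=D$, and the Neumann series gives the expansion.

For fixed $\rho$, $V^\pi_\rho(s)$ is continuous in $\pi$ by dominated convergence. The function $h_k^\pi(s)$ is the limit, as $\rho\to0$ and uniformly in $\pi$, of $\rho^{-k}\big(V_\rho^\pi(s)-\sum_{i<k}\rho^ih^\pi_i(s)\big)$. So it is continuous, by induction on $k$. ∎

### A.2 Proof of Lemma 2

For any two policies, the definition of the gaps gives
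$$V^{\pi'}-V^{\pi}=R_\rho^{\pi}\,\Delta^{\pi'}(\cdot,\pi(\cdot)).\tag{7}$$

**Existence.** Maximizing $f_{-1},f_0,\dots$ in turn gives a decreasing sequence of nonempty compact sets. Take $\pi^*$ in their intersection.

Suppose that $\Delta(s,a)\prec0$, and let $\pi$ be $\pi^*$ with its action at $s$ changed to $a$. By (7), for all small $\rho$, $V^\pi_\rho\ge V^{\pi^*}_\rho$ with strict inequality at $s$. Then $\sum_k\rho^k(f_k(\pi)-f_k(\pi^*))\succ0$, which contradicts the choice of $\pi^*$.

**Assertion 1.** Fix $\pi$ and $s$. Write $\Delta(\cdot,\pi(\cdot))=\sum_k\rho^k\delta_k$, and let $C$ be the set of states reachable from $s$ under $\pi$, including $s$. If every $\delta_k$ vanishes on $C$, then $V^{\pi^*}(s)=V^\pi(s)$ by (7).

Otherwise, let $k$ be the least index such that $\delta_k$ does not vanish on $C$. Then $\delta_k\ge0$ on $C$, and
$$V^{\pi^*}(s)-V^\pi(s)=\rho^{k-1}P_\pi^*\delta_k(s)+\rho^k\big(D_\pi\delta_k+P_\pi^*\delta_{k+1}\big)(s)+O(\rho^{k+1}).\tag{8}$$
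If $P_\pi^*\delta_k(s)>0$, this series is $\succ0$. If not, $\delta_k$ vanishes on the support of $P_\pi^*(s,\cdot)$, so $\delta_{k+1}\ge0$ there. In that case we also have
$$D_\pi\delta_k(s)=\lim_{\rho\to0}R_\rho^\pi\delta_k(s)=\sum_{t\ge0}P_\pi^t\delta_k(s)>0.$$
In both cases, (8) is $\succ0$ with valuation at most $k$.

By induction on $n$, it follows that $\pi^*\in\Pi_n^*$, and that $h_n^\pi\le h_n^{\pi^*}$ for every $\pi\in\Pi^*_{n-1}$. As the weights $2^{-s}$ are positive, $\Pi^*_n=\operatorname{argmax}_{\Pi^*_{n-1}}f_n$.

**Assertion 2.** A policy $\pi$ is Blackwell optimal if and only if $V^\pi=V^{\pi^*}$ as series. Since $R_\rho^\pi$ is invertible, (7) concludes.

**Assertion 3.** Take $s=o$ in (8), and let $j\le n+1$ be the valuation of $\Delta(o,\pi(o))$, so that $k\le j$. If $k<j$, then (8) has valuation at most $k\le n$. If $k=j$, then $P^*_\pi\delta_k(o)\ge P^*_\pi(o,o)\delta_k(o)>0$, and (8) has valuation $j-1\le n$. In both cases $\pi\notin\Pi_n^*$. ∎

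## B ESTIMATION AND PROOFS OF SECTION 3

### B.1 Proof of Lemma 3

**Visit counts.** Fix a state $o$. As the model is communicating, some policy $\pi$ moves from each $s\ne o$, with positive probability, to a state closer to $o$ in the transition graph. Every recurrent class of $\pi$ then contains $o$. The rows of $P^*_\pi$ are invariant probabilities, so they all equal one law $\mu$, and $\mu(o)>0$.

Let $T_0=\lceil(K+1)/\mu(o)\rceil$. Assumption 1 gives $\sum_{t<T_0}P_\pi^t(s,o)\ge1$ for all $s$. So from any state, $\pi$ hits $o$ within $T_0$ steps with probability at least $1/T_0$. Uniform play does so with probability at least $A^{-T_0}/T_0$.

The exploration chain is therefore irreducible and positive recurrent. Almost surely, $N_t(z)/t$ has a positive limit for every $z$, and $(p^-,r^-,c^-)\to(p,r,1-r)$ entrywise.

**Validity of the bounds.** Apply Hoeffding's inequality with a union bound over at most $At$ pairs, $t+1$ statistics per pair and $t$ sample sizes. The inequalities $p^-\le p$, $r^-\le r$ and $c^-\le1-r$ fail at time $t$ with probability at most $2At^2(t+1)t^{-6}$. By Borel–Cantelli, they almost surely hold for all large $t$.

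When they hold, bounding the discounted sums of $r$ and of $1-r$ from below gives
$$L^\pi_{t,\rho}\le V_\rho^\pi\le L^\pi_{t,\rho}+W^\pi_{t,\rho}.$$
The terms of $W$ are nonnegative, so $W$ is nonincreasing in $\rho$. For $\rho\ge1/m_t$, the states $s\le m_t$ thus contribute at most $\rho2^{-m_t}$ to $|J_t-J|$. The other states contribute at most $2^{-m_t}$, because $\rho V^\pi_\rho\le1$. This proves (1).

**Divergence of $m_t$.** It suffices to show that $\sup_\pi W^\pi_{t,\rho}(s)\to0$ for fixed $\rho$ and $s$. Suppose not. By compactness, along some subsequence of times there are policies $\tilde\pi_t\to\pi$ whose widths stay bounded away from zero.

Expand $(P^-_{\tilde\pi_t})^i(r_{\tilde\pi_t}^-+c_{\tilde\pi_t}^-)(s)$ as a sum over paths of length $i$. Each term is nonnegative and converges to the probability of its path under $\pi$. The sum is at most $1$, so it tends to $1$ by Fatou's lemma. Dominated convergence in $i$ then shows that the widths tend to zero, a contradiction.

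**Coefficients.** Write $m=m_t$. By (1), replacing $J_t$ by $J$ changes $mJ_t(\pi,1/m)$ by $O(m2^{-m})$ and $\hat f_{k,t}(\pi)$ by $O(m^{k+1}2^{-m})$. Since $|f_i|\le K^{i+1}$,
$$mJ(\pi,1/m)=mf_{-1}(\pi)+f_0(\pi)+O(1/m).$$
After the replacement, $\hat f_{k,t}(\pi)$ is a divided difference of $J(\pi,\cdot)$. For large $m$, it equals $\partial_\rho^{k+1}J(\pi,\xi)/(k+1)!$ for some $\xi\in(0,(k+2)/m]$, which is $f_k(\pi)+O(1/m)$. All these bounds are uniform in $\pi$. ∎

### B.2 Proof of Proposition 1

By Lemma 2(1), the policy in the hypothesis has the same value series as $\pi^*$. So $\pi^*$ is discount optimal at all states for all small $\rho$.

For large $t$, put $m=m_t$, $\rho=1/m$ and $Y=V_\rho^{\pi^*}-V_\rho^{\pi_t}\ge0$. Since $\pi_t$ maximizes $J_t(\cdot,\rho)$, (1) gives $\sum_s2^{-s}Y(s)\le4m2^{-m}$. At this value of $\rho$,
$$\Delta(s,\pi_t(s))=(1+\rho)Y(s)-P_{\pi_t}Y(s)\le2^{s+3}m2^{-m}.$$
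On the other hand, a gap series $\succ0$ of valuation $k$ is at least a positive multiple of $m^{-k}$ at $\rho=1/m$, for large $m$.

A finite set $F$ involves finitely many pairs. So, almost surely and for all large $t$, $\pi_t$ plays on $F$ only actions whose gap series is zero. By Lemma 2(2), the policy equal to $\pi_t$ on $F$ and to $\pi^*$ elsewhere is Blackwell optimal. ∎
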